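# Heavy-ball Differential Equation Outpaces Every First-order Method in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonconvex functions with Lipschitz gradient and Hessian, the heavy-ball differential equation reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-7/4})$ time, which agrees with the optimal complexity of first-order methods in the Euclidean norm. We ask whether this agreement persists in other norms, and show that it does not. The equation keeps its rate in every norm, with a constant independent of the dimension. In the $\ell_1$ norm in high dimension, however, every first-order method, even a randomized one, needs $\Omega(\varepsilon^{-2})$ evaluations, already on convex quadratics. Over norms satisfying Clarkson's inequality with exponent $q$, the deterministic complexity is $\Theta(\varepsilon^{-2+1/(q+2)})$, and a single-loop heavy-ball method attains it.

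## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth, bounded below, and possibly nonconvex, and $\mathbb R^d$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The goal is an *$\varepsilon$-stationary point*, meaning a point with $\|\nabla f(x)\|_*\le\varepsilon$.

If the gradient is Lipschitz, steepest descent finds such a point with $O(\varepsilon^{-2})$ evaluations in every norm and dimension. If the Hessian is also Lipschitz and the norm is Euclidean, momentum methods need only $O(\varepsilon^{-7/4})$ evaluations [2–4], which is optimal [5, 6].

Okamura, Marumo, and Takeda [1] obtained the same exponent for the heavy-ball ordinary differential equation (HB-ODE)
$$\ddot x(t)=-\alpha\dot x(t)-\nabla f(x(t)).$$
They regarded this as evidence that a simple algorithm should have this complexity, and restart-free algorithms have since been found [7, 8]. Their analysis uses only energy dissipation and an exponential average of the trajectory, and neither ingredient needs an inner product. This raises two questions:

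- Can a first-order method reproduce the rate of the HB-ODE in an arbitrary norm?
- If not, how does the loss depend on the geometry of the norm?

**Our contribution.** We first check that the HB-ODE achieves $O(\varepsilon^{-7/4})$ time in every norm (Theorem 1). This is a direct adaptation of [1]. Our main results answer the two questions.

For the first, we prove that steepest descent has the optimal dimension-free complexity in the $\ell_1$ norm, even among randomized methods and even on convex quadratics (Theorem 2). No discretization can therefore preserve the continuous-time rate, and no bound on higher derivatives helps.

For the second, we determine the deterministic complexity over norms that satisfy Clarkson's inequality with exponent $q\in[2,\infty)$. It is $\Theta(\varepsilon^{-2+1/(q+2)})$, and the bounds match in all problem parameters (Theorem 3). To our knowledge, the previous bounds for these classes were the Euclidean $\Omega(\varepsilon^{-7/4})$ and the $O(\varepsilon^{-2})$ of steepest descent.

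**Notation.** We write $\langle\cdot,\cdot\rangle$ for the standard pairing, $|\cdot|$ for the Euclidean norm, and $\mathbf 1$ for an all-ones vector. For a symmetric matrix, $\|A\|:=\max_{\|x\|\le1}\|Ax\|_*$. Symbols introduced in a proof are local to its subsection.

## 2 Related Work

**Complexity under a Lipschitz Hessian.** Carmon et al. [9] proved a deterministic $\Omega(\varepsilon^{-12/7})$ bound in the Euclidean norm. Zhou [5] improved it to $\Omega(\varepsilon^{-7/4})$ by inserting quadratic blocks into their chain, and Zhang et al. [6] treated randomized methods. Thus the complexity in Theorem 3 is known for $q=2$. Our lower bound uses the scalar potential of [9] and a variant of Zhou's blocks. Its new component is the norm, which resembles James's tree space [10] and is made uniformly convex by interpolation, as in Pisier [11]. Table 1 summarizes the results.

*Table 1. Dimension-free bounds for the worst norm in each class.*

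| Norms | HB-ODE time | Complexity | Lower bound covers |
|---|---|---|---|
| Euclidean | $O(\varepsilon^{-7/4})$ [1] | $\Theta(\varepsilon^{-7/4})$ [3, 5, 6] | randomized methods |
| Clarkson, exponent $q$ | $O(\varepsilon^{-7/4})$ | $\Theta(\varepsilon^{-2+1/(q+2)})$, Theorem 3 | deterministic methods |
| All norms, or $\ell_1$ alone | $O(\varepsilon^{-7/4})$ | $\Theta(\varepsilon^{-2})$, Theorem 2 | randomized methods |

**Lower bounds for convex problems.** Guzmán and Nemirovski [12] showed that non-Euclidean geometry can obstruct convex acceleration; see [13, 14] for gradient minimization. Their instances are smoothed maxima whose Hessians vary more rapidly as the accuracy increases, so they do not settle our questions. For quadratics, Euclidean lower bounds appear in [15, 16]. Kornowski and Shamir [17] study the related matrix-vector complexity of games on the simplex.

Theorem 2 starts from the simplex instance for Frank–Wolfe methods [18] and hides it from arbitrary gradient queries. The proof removes one query at a time, in the spirit of round elimination [19] and the Schur complement argument of [16].

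**Momentum methods.** Damped dynamics with general kinetic energies were studied by Maddison et al. [20]. Our discretization draws on online-to-nonconvex conversion [21], its discounted form [22], and optimistic updates [23]. The extrapolated gradient is close to the one that Patitucci et al. [24] use in the Euclidean case.

## 3 Analysis of Heavy-ball ODE

Let $k(p):=\frac12\|p\|_*^2$. In a general norm, the HB-ODE reads
$$\dot p=-\alpha p+\nabla f(x),\qquad \dot x\in-\partial k(p),\qquad x(0)=x_0,\quad p(0)=0. \tag{1}$$
In the Euclidean norm, $p=-\dot x$ and we recover the usual equation. In every norm,
$$\|\dot x\|=\|p\|_*,\qquad \langle p,\dot x\rangle=-\|p\|_*^2. \tag{2}$$
The particle thus has unit mass, and time is normalized as in [1].

**Assumption 1.** For some $L_1,L_2,\Delta>0$ and all $x,y$:

- (a) $\|\nabla f(x)-\nabla f(y)\|_*\le L_1\|x-y\|$;
- (b) $\|\nabla^2 f(x)-\nabla^2 f(y)\|\le L_2\|x-y\|$;
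- (c) $f(x_0)-\inf f\le\Delta$.

### 3.1 Existence of a Solution

The right-hand side of (1) is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. Such an inclusion has a locally absolutely continuous solution on $[0,\infty)$ [25, Chapter 2]. Our bound applies to every solution.

### 3.2 Convergence Rate

Following [1], put $\bar x(0):=x_0$ and
$$\bar x(t):=\int_0^t w_t(s)x(s)\,ds,\qquad w_t(s):=\frac{\alpha e^{\alpha s}}{e^{\alpha t}-1}.$$

**Theorem 1.** *Suppose that Assumption 1 holds in some norm. Let $T>0$ and $\alpha=(6L_2)^{2/7}(\Delta/T)^{1/7}$. Then*
$$\Big(1-\frac{3}{2\alpha T}\Big)\min_{0\le t\le T}\|\nabla f(\bar x(t))\|_*\le\frac76(6L_2)^{1/7}\Big(\frac\Delta T\Big)^{4/7}.$$

For small $\varepsilon$, time $O(\Delta L_2^{1/4}\varepsilon^{-7/4})$ therefore suffices. The leading constant exceeds the Euclidean one in [1] by a factor of only $2^{1/7}$.

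### 3.3 Proof of Theorem 1

The following lemma replaces the variance identity used in [1].

**Lemma 1.** *If $Y,Y'$ are independent copies of a bounded random vector, then*
$$\|\nabla f(\mathbb EY)-\mathbb E\nabla f(Y)\|_*\le\frac{L_2}2\,\mathbb E\|Y-Y'\|^2 .$$

*Proof.* Expand $\nabla f$ at $\mathbb EY$. The linear term has mean zero, and the remainder has dual norm at most $\frac{L_2}2\|Y-\mathbb EY\|^2$. Jensen's inequality gives $\mathbb E\|Y-\mathbb EY\|^2\le\mathbb E\|Y-Y'\|^2$. ∎

*Proof of Theorem 1.* The convex chain rule and (2) give $\frac{d}{dt}(f(x)+k(p))=-\alpha\|p\|_*^2$ almost everywhere. Hence $\int_0^\infty\|p\|_*^2\,dt\le\Delta/\alpha$. Solving the equation for $p$ gives
$$\int_0^t w_t(s)\nabla f(x(s))\,ds=\frac{\alpha p(t)}{1-e^{-\alpha t}}.$$
Apply Lemma 1 to $Y=x(s)$, where $s$ has density $w_t$. For $\sigma<\tau$, we have $\|x(\tau)-x(\sigma)\|^2\le(\tau-\sigma)\int_\sigma^\tau\|p(s)\|_*^2\,ds$. Moreover,
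$$\alpha^2\int_{-\infty}^s\int_s^t e^{\alpha(\sigma+\tau)}(\tau-\sigma)\,d\tau\,d\sigma=e^{\alpha(s+t)}(t-s).$$
Exchanging the order of integration therefore yields
$$(1-e^{-\alpha t})^2\|\nabla f(\bar x(t))\|_*\le\alpha\|p(t)\|_*+L_2\int_0^t\|p(s)\|_*^2(t-s)e^{-\alpha(t-s)}\,ds.$$
Integrate over $[0,T]$. The weight on the left has integral at least $T-\frac3{2\alpha}$. The right-hand side has integral at most $\sqrt{\alpha T\Delta}+L_2\Delta/\alpha^3$. Substituting $\alpha$ proves the claim. ∎

## 4 Analysis of First-order Methods

A *first-order method* knows the norm and the problem parameters, chooses query points adaptively, and receives $f$ and $\nabla f$ at each. Its queries may be arbitrary measurable functions of earlier replies and, if it is randomized, of a random seed. It succeeds when it queries an $\varepsilon$-stationary point. In the lower bounds, $x_0=0$.

### 4.1 Complexity Bounds

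**Theorem 2.** *Let $N:=\lfloor\Delta L_1/(32\varepsilon^2)\rfloor\ge1$. There is a dimension $d$ with the following property. For every randomized first-order method on $(\mathbb R^d,\|\cdot\|_1)$, there is a convex quadratic satisfying Assumption 1 on which, with probability at least $4/5$, none of the first $N$ queries is $\varepsilon$-stationary.*

Steepest descent succeeds within $2\Delta L_1/\varepsilon^2+1$ queries, so the bound is tight. Quadratics satisfy Assumption 1(b) for every $L_2>0$, so Theorem 1 applies to the same instances.

For $q\in[2,\infty)$, call a norm *$q$-Clarkson* if, for all $x,y$,
$$\Big\|\frac{x+y}2\Big\|^q+\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2. \tag{3}$$
This form of uniform convexity holds for the $\ell_q$ and Schatten-$q$ norms. For $q=2$ it characterizes Euclidean norms. Define
$$\kappa:=\frac{L_1}{\sqrt{L_2\varepsilon}},\qquad \Gamma:=\frac{\Delta\sqrt{L_2}}{\varepsilon^{3/2}},\qquad
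N_q:=\Gamma\kappa^{\frac q{q+2}}=\Delta\,L_1^{\frac q{q+2}}L_2^{\frac1{q+2}}\,\varepsilon^{-2+\frac1{q+2}}.$$

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following hold for every $q\in[2,\infty)$ whenever $\kappa,\Gamma\ge C_0$.*

- *(a) In every $q$-Clarkson norm, under Assumption 1, the deterministic method (7) below succeeds within $C_0N_q$ queries.*
- *(b) There is a finite-dimensional space with a $q$-Clarkson norm in which every deterministic first-order method needs at least $c_0N_q$ queries on some function satisfying Assumption 1.*

The exponent is strictly greater than $7/4$ for every $q>2$. The space in (b) depends on the parameters, but this dependence can be removed. The $\ell_q$-sum of the countably many spaces built in Section 4.4 satisfies (3), the proof of (a) applies to it unchanged, and the hard functions lift through its coordinate projections. Hence every number in $[7/4,2)$ is the exact deterministic exponent of a single uniformly convex Banach space.

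### 4.2 Proof of Theorem 2

The hard quadratic has nested groups of coordinates, each a tiny fraction of the preceding one. A small random rank-one term in each group masks what a query would reveal about the deeper groups. The next lemma expresses the outcome.

**Lemma 2.** *For every integer $N\ge0$ and $\delta\in(0,1)$, there are $d$ and a random positive definite $G\in\mathbb R^{d\times d}$, with a density on the symmetric matrices, such that the following hold.*

- *(a) With probability at least $1-\delta$, $\max_iG_{ii}\le2+\delta$.*
- *(b) Let any deterministic procedure choose $x_1,\dots,x_N$, where $x_t$ depends measurably on $Gx_1,\dots,Gx_{t-1}$. With probability at least $1-\delta$, every query $x=x_t$ satisfies*
$$|\mathbf 1^\top x|\le(N+\delta)\|Gx\|_\infty,\qquad \min_i|(Gx)_i|\le\delta\|Gx\|_\infty. \tag{4}$$

*Proof.* For $N=0$, take $d=1$ and $G$ uniform on $[1,2]$. For $N\ge1$, let $B\in\mathbb R^{s\times s}$ be the random matrix for $(N-1,\delta/3)$.

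Split $d=sD$ coordinates into $D$ blocks of size $s$. Independently of each other and of $B$, draw a uniformly random block $S$ and a vector
$$\phi\sim\mathcal N(0,\tau^2I_d),\qquad \tau:=d^{-1/8}.$$
Let $E\in\mathbb R^{d\times s}$ be the inclusion of $S$, and let $b$ be the indicator vector of its complement. Let $i_+$ and $i_-$ be the positions of the largest and smallest entries of $\phi$ outside $S$. Let $\Lambda(\phi)$ be diagonal, with zeros on $S\cup\{i_+,i_-\}$ and ones elsewhere. Define
$$G_0:=bb^\top+\Lambda(\phi)+\phi\phi^\top+EBE^\top .$$
A null vector of $G_0$ is supported on $\{i_+,i_-\}$ and is orthogonal to both $b$ and $\phi$. Thus $G_0$ is almost surely positive definite. Its diagonal entries are at most $\max\{2,\max_iB_{ii}\}+\|\phi\|_\infty^2$, and $\|\phi\|_\infty\to0$ in probability as $D\to\infty$.

Fix a procedure, and choose a unit vector $v$ with $x_1\in\mathbb Rv$. Put $z:=E^\top v$ and $\rho:=\phi^\top v$. Below, $O_P$ and $o_P$ denote orders in probability as $D\to\infty$, with the law of $B$ fixed. All of them are uniform in $v$, and hence in the procedure. Since $\mathbb E|z|^2=1/D$ and $\rho/\tau$ is standard normal,
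$$|z|=O_P(d^{-1/2}),\qquad 1/|\rho|=O_P(1/\tau). \tag{5}$$

*Step 1: a nearby distribution in which the first query is wasted.* Put $\Pi(\phi):=I-v\phi^\top/(\phi^\top v)$ and
$$G_1=\mathcal G(S,\phi,B):=bb^\top+\Lambda(\phi)+\phi\phi^\top+\Pi(\phi)^\top EBE^\top\Pi(\phi).$$
We show that the laws of $G_0$ and $G_1$ are at total variation distance $o(1)$. Define
$$a:=z^\top Bz,\quad \rho':=\operatorname{sign}(\rho)\sqrt{\rho^2+a},\quad
\phi':=\frac{\rho\phi+EBz}{\rho'},\quad B':=B+\frac{Bzz^\top B}{\rho^2}.$$
Then $\phi'^\top v=\rho'$, and
$$\phi\phi^\top+EBE^\top=\phi'\phi'^\top+\Pi(\phi')^\top EB'E^\top\Pi(\phi').$$
Indeed, both sides are symmetric and map $v$ to $\rho'\phi'$. Their quadratic forms also agree on the complementary subspace $\phi'^\perp$, where $\Pi(\phi')x=x$ and $\phi^\top x=-z^\top BE^\top x/\rho$. Outside $S$, the vector $\phi'$ is a positive multiple of $\phi$, so $\Lambda(\phi')=\Lambda(\phi)$. Therefore $G_0=\mathcal G(S,\phi',B')$, and it suffices to compare $(S,\phi',B')$ with $(S,\phi,B)$.

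Condition on $(S,B)$. We have $a/\tau^2=O_P(d^{-3/4})$. As this ratio tends to zero, the density of $\rho'/\tau$ converges almost everywhere to the standard normal density. Scheffé's lemma gives convergence in total variation.

Condition also on $\rho$, or equivalently on $\rho'$. The component of $\phi'$ orthogonal to $v$ is then Gaussian. Its mean has length at most $|Bz|/|\rho|$, and its covariance is $\gamma\tau^2I$, where $\gamma=\rho^2/\rho'^2=1-O_P(d^{-3/4})$. Its relative entropy with respect to $\mathcal N(0,\tau^2I)$ on $v^\perp$ is at most
$$\frac{|Bz|^2}{2\rho^2\tau^2}+\frac{d-1}2(\gamma-1-\log\gamma)=O_P(d^{-1/2}).$$
Apply Pinsker's inequality and average the conditional distances, which are bounded by one. This shows that $(S,\phi',B)$ and $(S,\phi,B)$ are at distance $o(1)$.

The Sherman–Morrison formula gives
$$(B')^{-1}=B^{-1}-\frac{zz^\top}{(\phi'^\top v)^2}.$$
Hence $(S,\phi',(B')^{-1})$ is at distance $o(1)$ from $(S,\phi,B^{-1}-zz^\top/\rho^2)$. In the latter triple, the shift is independent of $B$ and is $o_P(1)$ by (5). The matrix $B^{-1}$ has a fixed density, and translation is continuous in $L^1$. The triple is therefore at distance $o(1)$ from $(S,\phi,B^{-1})$, as required.

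*Step 2: removing the first query.* Run the procedure on $G_1$, and put $x':=E^\top\Pi(\phi)x$. Then
$$G_1x=(b^\top x)b+\Lambda(\phi)x+\mu\phi+EBx',\qquad \mu:=\phi^\top x-\frac{z^\top Bx'}\rho. \tag{6}$$
Given $(S,\phi)$, each reply can be computed from the single product $Bx'$. Since $x_1'=0$, only $N-1$ products are needed. By induction, with probability at least $1-\delta/3$, all queries satisfy
$$|\mathbf 1^\top x'|\le(N-1+\tfrac\delta3)\|Bx'\|_\infty,\qquad \min_i|(Bx')_i|\le\tfrac\delta3\|Bx'\|_\infty .$$

*Step 3: returning to the full matrix.* Write $\eta:=\|G_1x\|_\infty$. The random factors in this step do not depend on $x$.

With probability $1-o(1)$, we have $\phi_{i_-}<0<\phi_{i_+}$. Also, $(\phi_{i_+}-\phi_{i_-})/\tau\to\infty$ in probability. Rows $i_\pm$ of (6) give $|b^\top x+\mu\phi_{i_\pm}|\le\eta$, and thus
$$|b^\top x|\le\eta,\qquad |\mu|\le o_P(1/\tau)\,\eta .$$
Since $\|E^\top\phi\|_\infty=O_P(\tau)$, the rows in $S$ give
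$$\|E^\top G_1x-Bx'\|_\infty\le o_P(1)\,\eta.$$
In particular, $\|Bx'\|_\infty\le(1+o_P(1))\eta$. The definition of $\mu$ and (5) now imply $|\phi^\top x|\le O_P(1/\tau)\eta$. Consequently,
$$|\mathbf 1^\top x-b^\top x-\mathbf 1^\top x'|=\frac{|\mathbf 1^\top z|\,|\phi^\top x|}{|\rho|}\le O_P(d^{-1/4})\,\eta .$$
On the event of Step 2, these estimates give (4) for $G_1$ with $\delta/3+o_P(1)$ in place of $\delta$. By Step 1, we can fix $D$ so large that $G_0$ satisfies (a) and (b) with $\delta/2$ in place of $\delta$, for every procedure.

*Step 4: restoring the density.* Let $W$ be an independent positive definite random matrix with a density, and set $G:=G_0+\theta W$ for $\theta>0$. Then $G$ has a density. Given $W$, a procedure for $G$ is a procedure for $G_0$. Moreover,
$$Gx-G_0x=(\theta WG^{-1})Gx,$$
and $\theta WG^{-1}\to0$ almost surely as $\theta\to0$, because $G_0$ is invertible. A sufficiently small $\theta$, independent of the procedure, gives (a) and (b). ∎

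*Proof of Theorem 2.* Take $G$ from Lemma 2 with $\delta=1/10$, and define
$$F(x):=\tfrac12(\mathbf 1^\top x-1)^2+\tfrac N2x^\top Gx .$$
One product $Gx$ determines both $F(x)$ and $\nabla F(x)=(\mathbf 1^\top x-1)\mathbf 1+NGx$.

Suppose that $x$ satisfies (4). Put $g:=\|\nabla F(x)\|_\infty$, $e:=|\mathbf 1^\top x-1|$, and $\eta:=N\|Gx\|_\infty$. The second inequality in (4) gives $e\le g+\delta\eta$. Since also $\eta\le g+e$, we get $\eta\le2g/(1-\delta)$. The first inequality then gives
$$1\le e+|\mathbf 1^\top x|\le g+(1+2\delta)\eta\le\tfrac{11}3g,$$
so $g>1/4$.

We have $F(0)-\inf F\le1/2$. The $\ell_1\to\ell_\infty$ norm of a positive semidefinite matrix is its largest diagonal entry. On event (a), therefore, $\|\nabla^2F\|\le4N$, and
$$f(x):=2\Delta\,F(2\varepsilon x/\Delta)$$
satisfies Assumption 1. Its gradient is $4\varepsilon\nabla F(2\varepsilon x/\Delta)$.

For each fixed seed, with probability at least $4/5$ over $G$, event (a) holds and all $N$ queries fail. Averaging over the seed gives a fixed $G$ satisfying (a) on which the method fails with probability at least $4/5$. ∎

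### 4.3 Proof of Theorem 3(a)

For a step length $h>0$ and friction $\alpha\in(0,1)$, set $\mu:=\frac12L_1h\alpha^{2/q-1}$. We use the kinetic energy
$$K(p):=\max_{\|v\|\le1}\{\langle p,v\rangle-\mu\|v\|^q\}.$$
Its unique maximizer $V(p)$ is the unit vector maximizing $\langle p,\cdot\rangle$, multiplied by $\min\{1,(\|p\|_*/(q\mu))^{1/(q-1)}\}$. The function $K$ is convex and nonnegative, with $K(0)=0$ and $K(p)\ge\|p\|_*-\mu$.

Starting from $p_0=0$, iterate
$$\begin{aligned}
\tilde p_n&=(1-\alpha)p_{n-1},& \hat g_n&=\nabla f\big(x_{n-1}-\tfrac h2V(\tilde p_n)\big),\\
v_n&=V(\tilde p_n+\hat g_n),& y_n&=x_{n-1}-\tfrac h2v_n,\\
x_n&=x_{n-1}-hv_n,& p_n&=\tilde p_n+\nabla f(y_n).
\end{aligned}\tag{7}$$
Each iteration also queries the exponential average
$$\bar x_n:=\frac1{W_n}\sum_{k=1}^n\alpha(1-\alpha)^{n-k}y_k,\qquad W_n:=1-(1-\alpha)^n .$$
The method uses three gradients per iteration and never restarts. Uniform convexity enters through the following bound on its energy error.

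**Lemma 3.** *With $g_n:=\nabla f(y_n)$,*
$$K(p_n)\le(1-\alpha)K(p_{n-1})+\langle g_n,v_n\rangle+2L_1h\alpha^{2/q}.$$

*Proof.* For $\|v\|\le1$, test the definition of $K(p)$ at $(v+V(p))/2$ and apply (3). This gives
$$\langle p,v\rangle-\mu\|v\|^q\le K(p)-2\mu\big\|\tfrac12(v-V(p))\big\|^q .$$
Put $a:=\frac12\|v_n-V(\tilde p_n)\|$ and $b:=\frac12\|V(p_n)-v_n\|$. Two applications of this inequality yield
$$\begin{aligned}
K(p_n)&\le K(\tilde p_n+\hat g_n)+\langle g_n-\hat g_n,V(p_n)\rangle-2\mu b^q,\\
K(\tilde p_n+\hat g_n)&\le K(\tilde p_n)+\langle\hat g_n,v_n\rangle-2\mu a^q .
\end{aligned}$$
Add them and use $\|g_n-\hat g_n\|_*\le L_1ha$ to obtain
$$K(p_n)\le K(\tilde p_n)+\langle g_n,v_n\rangle+L_1h\big(2ab-\alpha^{2/q-1}(a^q+b^q)\big).$$
We have $2ab\le a^2+b^2$. For $t\ge0$, separating the cases $t\le\alpha^{1/q}$ and $t>\alpha^{1/q}$ shows that $t^2-\alpha^{2/q-1}t^q\le\alpha^{2/q}$. Finally, convexity gives $K(\tilde p_n)\le(1-\alpha)K(p_{n-1})$. ∎

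*Proof of Theorem 3(a).* Taylor expansion at $y_n$ gives
$$f(x_n)-f(x_{n-1})\le-h\langle g_n,v_n\rangle+L_2h^3/24.$$
Sum this inequality and Lemma 3 over $n\le N$. Using $K\ge0$ and $\|p\|_*\le K(p)+\mu$, we obtain
$$\frac\alpha N\sum_{n=1}^N\|p_n\|_*\le\frac\Delta{hN}+\frac52L_1h\alpha^{2/q}+\frac{L_2h^2}{24}.$$

Next, $\|y_k-y_l\|\le h|k-l|$. For independent indices $k,l$ drawn with the weights of $\bar x_n$, we have $\frac12\mathbb E(k-l)^2\le\mathbb E(n-k)^2$. Lemma 1 therefore gives
$$W_n\|\nabla f(\bar x_n)\|_*\le\alpha\|p_n\|_*+L_2h^2\sum_{j\ge0}\alpha(1-\alpha)^jj^2\le\alpha\|p_n\|_*+\frac{2L_2h^2}{\alpha^2}.$$
Since $\sum_{n\le N}W_n\ge N-1/\alpha$,
$$\Big(1-\frac1{\alpha N}\Big)\min_{1\le n\le N}\|\nabla f(\bar x_n)\|_*\le\frac\Delta{hN}+\frac52L_1h\alpha^{2/q}+\frac{3L_2h^2}{\alpha^2}.$$

For $\kappa,\Gamma\ge1$, choose
$$\alpha=(5\kappa)^{-q/(q+2)},\qquad h=\frac\alpha4\sqrt{\frac\varepsilon{L_2}},\qquad N=\Big\lceil\frac{32\Gamma}\alpha\Big\rceil .$$
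The three terms on the right are at most $\varepsilon/8$, $\varepsilon/8$, and $3\varepsilon/16$, while $\alpha N\ge32$. Hence some $\bar x_n$ is $\varepsilon$-stationary, and $N\le161N_q$. ∎

### 4.4 Proof of Theorem 3(b)

We construct a chain function, embed it along a hidden branch of a tree, and choose one norm that serves every branch.

Fix integers $n\ge1$ and $J\ge2$, and put $M:=nJ$. Let
$$\varphi(s):=\frac{200s^2(1-s)}{1+s^2},\qquad \Upsilon(s):=\int_s^1\varphi(t)\,dt .$$
The function $\Upsilon$ is a multiple of the potential in [9]. It is nonnegative, $\Upsilon'(0)=0$, and $\Upsilon''$ and $\Upsilon'''$ are bounded. For $m=(m_0,\dots,m_M)$, write $\mathsf Dm:=(m_k-m_{k-1})_{k=1}^M$ and define
$$F(m):=\frac12(m_0-1)^2+\frac n2|\mathsf Dm|^2+\sum_{j=0}^J\Upsilon(m_{jn}).$$
For $0\le j<J$, define the tent vector $\tau^j\in\mathbb R^{M+1}$ by $\tau^j_k:=\max\{0,1-|k-jn|/n\}$.

**Lemma 4.** *If $m_{M-n}=m_M=0$, then $|\langle\nabla F(m),\tau^j\rangle|>1/10$ for some $j$.*

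*Proof.* Put $z_j:=m_{jn}$ and $z_{-1}:=1$. Telescoping gives
$$R_j:=\langle\nabla F(m),\tau^j\rangle=2z_j-z_{j-1}-z_{j+1}-\varphi(z_j).$$
Suppose that all $|R_j|\le0.1$. If the smallest $z_j$ were below $-0.1$, its index would lie in $[0,J-2]$, and we would have $R_j\le-\varphi(z_j)<-1$. Thus all $z_j\ge-0.1$.

Let $j\in[-1,J-2]$ be the last index with $z_j>0.1$. Since $R_{j+1}\ge-0.1$ and $\varphi(z_{j+1})\ge0$,
$$z_j\le2z_{j+1}-z_{j+2}+0.1\le0.4.$$
Hence $j\ge0$, and $\varphi(z_j)\ge200\cdot\frac{0.01}{1.01}\cdot0.6>1.18$. It follows that $R_j<0.8+0.2-1.18<-0.1$, a contradiction. ∎

Now let
$$X:=\bigoplus_{k=0}^M(\mathbb R^{M+3})^{\otimes k}\otimes\mathbb R^{M+2},$$
and write $x_k$ for the $k$th component of $x\in X$. A *branch* is a sequence $u=(u_0,\dots,u_M)$ of unit vectors in $\mathbb R^{M+2}$. Define
$$\hat u_k:=\frac{(1,u_k)}{\sqrt2},\qquad a_k(u):=\hat u_0\otimes\cdots\otimes\hat u_{k-1}\otimes u_k,\qquad (A_ux)_k:=\langle a_k(u),x_k\rangle .$$
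Each $a_k(u)$ is a Euclidean unit vector.

**Lemma 5.** *There is a $q$-Clarkson norm on $X$ such that, for every branch $u$:*

- *(a) $\sum_{j=0}^J(A_ux)_{jn}^2\le\|x\|^2$ and $|\mathsf DA_ux|\le2n^{1/q}\|x\|$ for all $x$;*
- *(b) for each $0\le j<J$, some $t\in X$ satisfies $A_ut=\tau^j$ and $\|t\|\le5$.*

*Proof.* Set $\omega_k=1$ if $n$ divides $k$, and $\omega_k=1/n$ otherwise. On the complexification of $X$, define two norms
$$\|x\|_H^2:=\sum_k\omega_k|x_k|^2,\qquad \|x\|_Z:=\max\Big\{\|x\|_H,\ \max_u|\mathsf DA_ux|\Big\}.$$
Let $Y:=[Z,H]_{2/q}$ be the complex interpolation space, with $Y:=H$ if $q=2$. Our norm is the restriction of the norm of $Y$ to $X$.

We use two standard facts [26, Theorems 4.1.2 and 5.1.2]. A linear map with norms at most $C_Z$ and $C_H$ at the endpoints has norm at most $C_Z^{1-2/q}C_H^{2/q}$ between the interpolation spaces. Also, $[\ell_\infty^2(Z),\ell_2^2(H)]_{2/q}=\ell_q^2(Y)$ isometrically.

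The map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$ has norm at most $1$ on $\ell_\infty^2(Z)$ and norm $2^{-1/2}$ on $\ell_2^2(H)$. Its norm on $\ell_q^2(Y)$ is thus at most $2^{-1/q}$, which is (3).

Interpolating the identity gives $\|x\|_H\le\|x\|\le\|x\|_Z$, and the first bound in (a) follows. For the second, interpolate between $|\mathsf DA_ux|\le\|x\|_Z$ and $|\mathsf DA_ux|\le2\sqrt n\,\|x\|_H$.

For (b), take $t_k:=\tau_k^ja_k(u)$. Then $A_ut=\tau^j$ and $\|t\|_H^2\le3$. For any branch $u'$, put
$$P_{-1}:=1,\qquad P_k:=\prod_{i=0}^k\frac{1+\langle u_i,u_i'\rangle}2 .$$
This sequence is nonincreasing and lies in $[0,1]$. We have $(A_{u'}t)_k=\tau^j_k\theta_k$, where
$$\theta_k=\langle u_k,u_k'\rangle P_{k-1}=2P_k-P_{k-1}.$$
Hence $|\theta_k|\le1$ and $\|\mathsf D\theta\|_1\le3$. Since $0\le\tau_k^j\le1$ and $\|\mathsf D\tau^j\|_1\le2$, we obtain $|\mathsf DA_{u'}t|\le\|\mathsf DA_{u'}t\|_1\le5$. Thus $\|t\|\le\|t\|_Z\le5$. ∎

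Put $f_u:=F\circ A_u$. The next lemma is a resisting-oracle argument.

**Lemma 6.** *For every deterministic method, there is a branch $u$ such that its queries $x^0,x^1,\dots$ on $f_u$ satisfy $\|\nabla f_u(x^i)\|_*>1/50$ for all $i\le M-n$.*

*Proof.* Once $x^0,\dots,x^k$ and $u_0,\dots,u_{k-1}$ are determined, choose $u_k$ so that
$$\langle a_k(u),x^i_k\rangle=0\qquad(0\le i\le k).$$
These are at most $M+1$ homogeneous linear equations in $u_k\in\mathbb R^{M+2}$, so a unit solution exists.

For every continuation obeying this rule, $A_ux^k$ is supported on the indices below $k$. Since $\Upsilon'(0)=0$, the vector $\nabla F(A_ux^k)$ is supported on $\{0,\dots,k\}$. The reply at $x^k$ therefore depends only on $u_0,\dots,u_k$. It determines $x^{k+1}$, so the construction can continue consistently up to $k=M$.

For $i\le M-n$, Lemma 4 applies to $A_ux^i$. Testing $\nabla f_u(x^i)$ against the corresponding vector from Lemma 5(b) gives the claim. ∎

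*Proof of Theorem 3(b).* By Lemma 5(a), the term $\frac n2|\mathsf DA_ux|^2$ has a constant Hessian of norm at most $4n^{1+2/q}$. The other terms of $f_u$ form a separable function with bounded second and third derivatives, composed with a contraction from $X$ to $\ell_2^{J+1}$. Also, $F\ge0$ and $F(0)=\frac12+(J+1)\Upsilon(0)$. Hence, for an absolute constant $C\ge1$, every $f_u$ satisfies Assumption 1 with constants $Cn^{1+2/q}$, $C$, and $CJ$ in (a), (b), and (c), respectively.

Set $C_1:=\sqrt{50C}$ and
$$r:=C_1\sqrt{\varepsilon/L_2},\qquad f(x):=50\,\varepsilon r\,f_u(x/r).$$
The three constants for $f$ are
$$C_1\sqrt{L_2\varepsilon}\;n^{1+2/q},\qquad L_2,\qquad C_1^3J\varepsilon^{3/2}L_2^{-1/2}.$$
Thus $f$ satisfies Assumption 1 with the prescribed parameters if
$$n=\big\lfloor(\kappa/C_1)^{q/(q+2)}\big\rfloor,\qquad J=\lfloor\Gamma/C_1^3\rfloor .$$
For $C_0\ge2C_1^3$, we have $n\ge1$ and $J\ge2$. Since $\nabla f(x)=50\varepsilon\nabla f_u(x/r)$, Lemma 6 gives a branch on which the first $n(J-1)+1$ queries fail. This number is at least $c_0\Gamma\kappa^{q/(q+2)}$ for an absolute constant $c_0>0$. ∎

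## 5 Discussion and Future Work

We have shown that the HB-ODE has the same $O(\varepsilon^{-7/4})$ guarantee in every norm, while the optimal exponent of deterministic first-order methods takes every value from $7/4$ to $2$. The continuous dynamics balance kinetic and potential energy exactly in any geometry. A discrete method incurs an energy error that depends on the convexity of the norm, as in Lemma 3, and the lower bounds show that the resulting cost is unavoidable in the worst case.

Our lower bounds concern dimension-free complexity and use very high dimensions. In particular, Theorem 2 does not exclude faster rates with factors of $\log d$, and it would be useful to quantify the dimension it requires. Theorem 3 identifies the worst $q$-Clarkson norm and makes no claim that a particular one, such as $\ell_q$, is equally hard.

Theorem 3(b) is proved only for deterministic methods. The masking argument in Lemma 2 relies on an exact identity for quadratic forms, and extending it to the nonlinear chain of Section 4.4 is a natural next step.
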